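# Exactly feasible stochastic gradient descent for packing constraints via maximal barrier amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic barrier methods depend on a step-size, a relaxation parameter and, in their amplified form, an amplification parameter. Their iterates may also be infeasible. We remove all three parameters, and the infeasibility, for the minimization of an averaged logarithmic barrier under packing constraints, also known as proportional fairness. The method contracts the iterate by a random factor and then amplifies one sampled barrier gradient until a constraint becomes tight. We prove that it converges to the exact solution of every instance if and only if the contractions are driven by exponential random variables. With $d$ variables, its error after $k$ steps is $\tilde O(d/k)$, whatever the number or conditioning of the constraints. Its scaled slacks have an explicit stationary law: independent exponentials whose rates are the optimal multipliers. A sampling rule extends exact convergence to all inverse-power barriers. Finally, the method reaches accuracy $\varepsilon$ with $\tilde O(d/\varepsilon)$ yes/no feasibility tests, compared with $\tilde O(d^2)$ for general methods, and we prove that this is optimal up to logarithms for $\varepsilon\gtrsim 1/d$.

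**AMS subject classifications (2020):** Primary 90C15, 90C25; Secondary 60J05, 68Q25, 91B32.

**Keywords:** Linearly constrained optimization, Barrier amplification, Proportional fairness, Product-form distribution, Oracle complexity

## 1 Introduction

Stochastic gradient descent (SGD) is attractive for constrained problems because an iteration reads only a small part of the data. Logarithmic barriers fit this scheme badly: their gradients are unbounded, and a noisy step can leave their domain. Dimitrieski, Cao, and Ebenbauer [5] therefore relax the barrier, and Müller et al. [12] study adaptive sampling of the constraints.

Fillali, Addoune, and Zeghdane [6] found the relaxed method sensitive to its parameters, and proposed to amplify the sampled barrier gradient. Their method still needs tuning, its iterates can remain infeasible, and with a fixed step-size it is only guaranteed to reach a neighborhood of the solution. They ask for an amplification that tunes itself, for a combination with nonuniform sampling, and whether their rate is optimal.

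We take up these questions for barrier objectives under packing constraints, by making the amplification *as large as feasibility allows*. Such a step discards the magnitude of the gradient, so there is no evident reason for it to find a solution at which several constraints are active. With deterministic contractions between steps, it does not. With exponentially driven contractions, it always does.

The results are the following.

- **Exactness without parameters.** Every iterate is feasible. The iterates converge to the solution, and the frequencies with which the constraints stop the steps approach the set of Lagrange multipliers (Theorem 1). The stationary law is explicit (Theorem 2). No other increment distribution is exact (Proposition 1).
- **A universal rate.** The error is $\tilde O(d/k)$, with explicit constants that do not depend on the data (Theorem 3).
- **Nonuniform sampling.** Delaying a coordinate according to its last step solves the inverse-power barrier problems exactly (Theorem 4).
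- **Optimality.** Up to logarithms, $d\min\{d,1/\varepsilon\}$ feasibility tests are necessary and sufficient for accuracy $\varepsilon$. The method attains this bound for $\varepsilon\gtrsim1/d$ (Theorem 5).

The problem is that of Nash bargaining [13] and proportional fairness [9], and inverse powers give $\alpha$-fairness [11]. Given the constraint matrix, width-independent gradient methods solve it through a smoothing tuned to $\varepsilon$ [3]. The accelerated method of Criado, Martínez-Rubio, and Pokutta [2] takes $\tilde O(1/\varepsilon)$ passes over the matrix. We obtain $O(\varepsilon^{-1}\log(d/\varepsilon))$ passes with neither smoothing nor acceleration. When only feasibility tests are available, the best earlier bound we know is the general $\tilde O(d^2)$ of Lee, Sidford, and Vempala [10].

Some ingredients have precedents. Moving until an energy has risen by an exponential amount is the step of rejection-free Monte Carlo [14]. Queues from which signals delete customers have product-form laws [7, 8], and the invariance in Theorem 2 is a continuous relative of these. Proportional fairness is known to arise from queueing networks in a large-population limit [16]. Here it holds exactly, without a scaling limit.

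Our class of problems differs from that of [5, 6]. We do not treat general objectives or constraint coefficients of both signs, and one iteration reads one column of the constraint matrix.

Section 2 defines the method. Section 3 proves convergence and finds the stationary law. Section 4 gives the rates, Section 5 the optimality results, and Section 6 concludes.

## 2 The proposed methodology

### 2.1 Problem formulation and assumptions

Given weights $p_i>0$ with sum one, consider

$$
\min_{x\in(0,\infty)^d} f(x):=\sum_{i=1}^d p_if_i(x),\quad f_i(x):=-\log x_i,\qquad\text{s.t.}\quad a_j^Tx\le1,\quad j=1,\dots,m. \tag{1}
$$

**Assumption 1 (Packing constraints).** The rows $a_j$ are nonzero and nonnegative, and $\frac12\le\max_j a_{ji}\le1$ for every $i$.

The last condition is only a choice of units for the variables. Put

$$
N(x):=\max_j a_j^Tx,\qquad P:=\{x\ge0:N(x)\le1\}.
$$

Then $P$ contains the unit vectors $e_i$ and lies in $[0,2]^d$. Let $a^i:=(a_{ji})_j$ denote the $i$th column.

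Problem (1) has a unique solution $x^*$, with value $f^*$, and at least one *multiplier*, that is, a vector $\lambda\ge0$ with

$$
\lambda^Ta^i=p_i/x_i^*\quad\text{for all }i,\qquad \lambda_j(1-a_j^Tx^*)=0\quad\text{for all }j. \tag{2}
$$

These equations give $\sum_j\lambda_j=1$. By Jensen's inequality, every multiplier minimizes

$$
\Phi(\lambda):=-\sum_ip_i\log(\lambda^Ta^i) \tag{3}
$$

over the simplex. This dual problem, an averaged barrier of $d$ linear forms, is the log-optimal portfolio problem; see [15].

**Assumption 2 (Stochastic sampling).** The indices $i_1,i_2,\dots$ have law $p$. The increments $\tau_1,\tau_2,\dots$ are exponential with mean one. The vector $X_0$ is uniform on $[1,2]^d$. All of these are independent.

### 2.2 Baseline algorithm: Bounded amplification

For constraints $g_j\le0$ and a relaxed barrier $B$, the method of [6] is

$$
x_{k+1}=x_k-\gamma_k\big(\nabla f_{i_k}(x_k)+A_k\nabla B(g_{j_k}(x_k),\delta_k)\big),
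$$

where $A_k=1+\kappa\tanh(\max\{0,g_{j_k}(x_k)\})$. The user must supply $\gamma_k$, $\delta_k$ and $\kappa$.

### 2.3 Maximal amplification strategy

Set $t_0=N(X_0)$ and $x_0=X_0/t_0$. For $k\ge1$, let

$$
t_k=t_{k-1}+\tau_k,\qquad \tilde x_k=\frac{t_{k-1}}{t_k}\,x_{k-1},\qquad x_k=\tilde x_k-A_k\nabla f_{i_k}(\tilde x_k), \tag{4}
$$

where $A_k$ is the **largest number for which $x_k\in P$**. Every iterate is therefore feasible.

In terms of $X_k:=t_kx_k$, the method raises one coordinate to the boundary of the growing set $t_kP$:

$$
X_k=X_{k-1}+s_ke_{i_k},\qquad N(X_k)=t_k. \tag{5}
$$

With the scaled slacks $c_{k,j}:=t_k-a_j^TX_{k-1}$, this reads

$$
s_k=\min_{j:\,a_{ji_k}>0}\frac{c_{k,j}}{a_{ji_k}},\qquad c_{k+1}=c_k-s_ka^{i_k}+\tau_{k+1}\mathbf 1. \tag{6}
$$

If the numbers $a_j^TX_k$ are stored, a step takes time proportional to the number of nonzeros in $a^{i_k}$. Recursion (6) is time-homogeneous and reads one term of (3) per step.

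## 3 Theoretical framework and convergence analysis

In place of a Lyapunov function, we bound the density of $X_k$. Every feasible point supplies one such bound, and together these bounds force $x_k$ towards $x^*$.

### 3.1 Preliminaries and the transition law

Let $j(X)$ be the smallest index attaining $N(X)$, and let $w(X):=a_{j(X)}$. Then

$$
w(X)^Ty\le N(y)\quad\text{for all }y,\qquad w(X)^TX=N(X). \tag{7}
$$

Define $L_k:=d\log(15(k+d))$. The set $\{X\ge0:N(X)\le t\}$ has volume $t^d\operatorname{vol}P$, and $\operatorname{vol}P\le2^d$. Hence

$$
\int_{(0,\infty)^d}e^{-N(X)}\frac{N(X)^k}{k!}\,dX=d\operatorname{vol}P\,\frac{(k+d-1)!}{k!}\le(2(k+d))^d\le e^{L_k-2d}. \tag{8}
$$

**Lemma 1.** Given the past, with $X_{k-1}=X$, and given $i_k=i$, the step $s_k$ has density

$$
w_i(X+se_i)\,e^{N(X)-N(X+se_i)},\qquad s>0.
$$

*Proof.* The function $h(s)=N(X+se_i)-N(X)$ is convex, nondecreasing and unbounded. We have $s_k\ge s$ exactly when $\tau_k\ge h(s)$, which has probability $e^{-h(s)}$. By (7), $w_i(X+se_i)$ is a subgradient of $h$ at $s$, so it equals $h'(s)$ almost everywhere. □

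### 3.2 Bounding the law of the iterates

Let $n(k)\in\mathbb N_0^d$ count the occurrences of each index among $i_1,\dots,i_k$. For $y\in(0,\infty)^d$, put

$$
W_k(y):=\prod_{l=1}^k\frac1{w(X_l)^Ty},\qquad H_n(X):=\prod_{i=1}^d\frac{(p_iX_i/y_i)^{n_i}}{n_i!}.
$$

By (7), $W_k(y)\ge1$ when $y\in P$.

**Lemma 2 (Domination).** For every $y>0$ and every $n$ with $\sum_in_i=k$, the measure

$$
D\mapsto\mathbb E\big[W_k(y);\ n(k)=n,\ X_k\in D\big]
$$

has a density $q_n$ on $(0,\infty)^d$ satisfying $q_n\le e^{2d-N}H_n$.

*Proof.* For $k=0$, the density is the indicator of $[1,2]^d$, and $N\le2d$ on this cube. For $k\ge1$, Lemma 1 and Tonelli's theorem give

$$
q_n(X)=\frac1{w(X)^Ty}\sum_{i:\,n_i\ge1}p_iw_i(X)\int_0^{X_i}q_{n-e_i}(X-se_i)\,e^{N(X-se_i)-N(X)}\,ds.
$$

Insert the induction hypothesis. The factors involving $N(X-se_i)$ cancel, and

$$
p_i\int_0^{X_i}H_{n-e_i}(X-se_i)\,ds=y_iH_n(X). \tag{9}
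$$

Therefore

$$
q_n(X)\le e^{2d-N(X)}H_n(X)\,\frac{\sum_iw_i(X)y_i}{w(X)^Ty}=e^{2d-N(X)}H_n(X).\qquad\square
$$

For positive $x\in P$, write $u_i=x_i/x_i^*$ and define

$$
\Delta(x):=\sum_ip_i\frac{1-u_i}{1+u_i}=\frac12\sum_ip_i(1-u_i)+\frac12\sum_ip_i\frac{(1-u_i)^2}{1+u_i}. \tag{10}
$$

Both sums on the right are nonnegative, because (2) gives $\sum_ip_iu_i=\sum_j\lambda_ja_j^Tx\le1$.

**Lemma 3.** For all $y>0$ and all $n$ with $\sum_in_i=k$,

$$
\mathbb E\Big[W_k(y)\prod_i(y_i/x_{k,i})^{n_i}\ \Big|\ n(k)=n\Big]\le e^{L_k}. \tag{11}
$$

Moreover,

$$
\mathbb E\,e^{k\Delta(x_k)}\le e^{L_k}. \tag{12}
$$

*Proof.* With $x=X/N(X)$, the multinomial formula gives

$$
H_n(X)=\mathbb P(n(k)=n)\,\frac{N(X)^k}{k!}\prod_i(x_i/y_i)^{n_i}.
$$

So (11) follows from Lemma 2 and (8).

Now take $y\in P$, use $W_k(y)\ge1$, and sum Lemma 2 over $n$. Almost everywhere, the density of $X_k$ is at most

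$$
e^{2d-N(X)}\frac{N(X)^k}{k!}\Big(\sum_ip_i\frac{x_i}{y_i}\Big)^k.
$$

Apply this to a countable dense set of positive $y\in P$. By continuity, outside one null set it holds for all such $y$ simultaneously. We may therefore choose $y=(x+x^*)/2$. The last factor becomes $(1-\Delta(x))^k\le e^{-k\Delta(x)}$, and (8) gives (12). □

### 3.3 Main convergence result

Let $\nu_{k,j}$ be the fraction of steps $l\le k$ that are stopped by constraint $j$, that is, for which $j(X_l)=j$.

**Theorem 1 (Almost sure convergence).** Under Assumptions 1 and 2, almost surely $x_k\to x^*$ and every limit point of $\nu_k$ is a multiplier.

*Proof.* **Step 1: The iterates.** By (12), Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
\Delta(x_k)\le(L_k+2\log k)/k\quad\text{for all large }k. \tag{13}
$$

By (10), this implies $x_k\to x^*$.

**Step 2: The multipliers.** Fix a rational $y>0$. The same argument applied to (11) shows that, almost surely, for all large $k$,

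$$
-\sum_j\nu_{k,j}\log(a_j^Ty)+\sum_i\frac{n_i(k)}k\log\frac{y_i}{x_{k,i}}\le\frac{L_k+2\log k}k.
$$

Thus every limit point $\nu$ satisfies

$$
\sum_j\nu_j\log(a_j^Ty)-\sum_ip_i\log(y_i/x_i^*)\ge0
$$

for all rational $y>0$, and by continuity for all $y>0$. At $y=x^*$, this forces $\nu_j=0$ whenever $a_j^Tx^*<1$. The left side then vanishes at $x^*$, which is therefore a minimizer. Setting its gradient to zero gives (2). □

### 3.4 The exact stationary law

SGD with a fixed step-size $\gamma$ generally has a stationary bias of order $\gamma$ on nonquadratic problems [4]. Recursion (6) has none.

**Theorem 2 (Product form).** Let $\lambda$ be a multiplier and $J=\{j:\lambda_j>0\}$. Let $\mu$ be the law of independent exponential variables with rates $\lambda_j$, $j\in J$.

1. The law $\mu$ is invariant for (6) restricted to the rows in $J$. Under $\mu$, row $j$ stops the step with probability $\lambda_j$, and $\mathbb E[s_ke_{i_k}]=x^*$.
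2. Suppose that $J$ is the whole active set and that its rows are linearly independent. Then for method (4), run with all $m$ rows, and every bounded Borel function $\varphi$,
$$
\frac1k\sum_{l\le k}\varphi\big((c_{l,j})_{j\in J}\big)\to\int\varphi\,d\mu\qquad\text{almost surely.}
$$

*Proof.* **Step 1: Invariance.** Let $c\sim\mu$, let $v\ge0$ be nonzero, and put $s=\min_{j:\,v_j>0}c_j/v_j$. By the memoryless property:

- $s$ is exponential with rate $\lambda^Tv$ and is independent of $c-sv$;
- coordinate $j$ of $c-sv$ is the one that vanishes with probability $\lambda_jv_j/\lambda^Tv$;
- given this, the other coordinates are independent exponentials with their original rates.

Take $v=a^i$. By (2), the step has mean $x_i^*/p_i$, so $\mathbb E[s_ke_{i_k}]=x^*$. After averaging over $i$, coordinate $j$ vanishes with probability

$$
\sum_ip_i\frac{\lambda_ja_{ji}}{\lambda^Ta^i}=\lambda_ja_j^Tx^*=\lambda_j.
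$$

Now take $v=\mathbf 1$. Since $\sum_j\lambda_j=1$, the residual $c-s\mathbf 1$ has this same law, and $s$ is an independent exponential of mean one. Adding $\tau_{k+1}\mathbf 1$ to the residual therefore restores $\mu$.

**Step 2: Ergodicity.** Let $D$ be an invariant set of the restricted chain, so that $1_D(c_{k+1})=1_D(c_k)$ almost surely under $\mu$. For each $i$ and almost every $c$,

$$
1_D(c)=\mathbb P(c_{k+1}\in D\mid c_k=c,\ i_k=i).
$$

The right side is constant along lines parallel to the restricted column $a^i$. These columns span $\mathbb R^J$. Hence $1_D$ has zero distributional gradient on the open orthant, and $\mu(D)\in\{0,1\}$. By the ergodic theorem, the averages of $\varphi$ along the restricted chain converge to $\int\varphi\,d\mu$ from every absolutely continuous initial law.

**Step 3: The full chain.** For fixed $k_0$, the pair $(X_{k_0-1},t_{k_0})$ has a density. So does its image $(c_{k_0,j})_{j\in J}$ under a surjective linear map. Start the restricted chain there, with the same indices and increments. It agrees with the full chain unless an inactive constraint is tight at some $x_k$ with $k\ge k_0$. By Theorem 1, the probability of this tends to zero as $k_0\to\infty$. □

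## 4 Convergence rate analysis: An exponential moment approach

### 4.1 Preliminaries

**Lemma 4.** For positive $x\in P$, let $\Lambda=\max\{0,\max_i\log(1/u_i)\}$. Then $f(x)-f^*\le2(1+\Lambda)\Delta(x)$.

*Proof.* With $z=(1-u)/(1+u)$, we have $-\log u=2\operatorname{artanh}z$. For $z\le0$, this is at most $2z$. For $z>0$, comparing power series gives

$$
2\operatorname{artanh}z-2z\le z^2\cdot2\operatorname{artanh}z=z^2\log(1/u).
$$

Also $z^2\le(1-u)^2/(1+u)$. Sum with the weights $p_i$ and use (10). □

### 4.2 Main rate result

Let $\hat f_k:=\frac1k\sum_{l\le k}f_{i_l}$ be the average of the barrier terms sampled so far.

**Theorem 3 (Universal rate).** Under Assumptions 1 and 2, the following hold.

1. For every $k\ge1$ and every value of the counts,
$$
\mathbb E\Big[\exp\Big(k\big(\hat f_k(x_k)-\inf_P\hat f_k\big)\Big)\ \Big|\ n(k)\Big]\le(15(k+d))^d.
$$
2. For every $k\ge1$ and $r>0$, with probability at least $1-2e^{-r}$,
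$$
f(x_k)-f^*\le2\big(1+\log(4(k+d+r))\big)\,\frac{L_k+r}k.
$$
3. Almost surely, $\displaystyle\limsup_{k\to\infty}\frac k{\log k}\big(f(x_k)-f^*\big)\le2d+4$.

*Proof.* For part 1, use $W_k(y)\ge1$ in (11) and take the supremum over positive $y\in P$.

For part 2, (12) gives $\Delta(x_k)\le(L_k+r)/k$ except with probability $e^{-r}$. Since $t_0\le2d$ and $\mathbb Ee^{\tau_1/2}=2$, we also have $t_k\le2(k+d+r)$ except with probability $e^{-r}$. Finally, $X_{k,i}\ge1$ and $x_i^*\le2$, so $u_i\ge1/(2t_k)$. Apply Lemma 4.

For part 3, combine Lemma 4 with (13), noting that $\Lambda\to0$ by Theorem 1. □

Conditioned on their counts, the indices are in uniformly random order. For uniform weights, we may therefore list each index $K$ times, shuffle the whole list, and run (4) along it. Then $\hat f_k=f$ at the end, and Jensen's inequality gives

$$
\mathbb E f(x_{Kd})-f^*\le\frac{\log(15d(K+1))}K
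$$

at the cost of $K$ passes over the matrix.

**Remark 1.** The proof of Theorem 3 applies unchanged to an infinite compact family of rows, with $w(X)$ the lexicographically first maximizer. After scaling, this covers every down-closed convex body in the nonnegative orthant. An example is $\{x\ge0:\sum_ix_iB_i\preceq I\}$ with nonzero $B_i\succeq0$.

### 4.3 Inverse-power barriers through nonuniform sampling

Fix $\alpha>1$ and replace $f$ by

$$
F(x):=\frac1{\alpha-1}\sum_ip_ix_i^{1-\alpha}.
$$

Let $\beta=1-1/\alpha$, and let $Z_k$ be independent positive stable variables with $\mathbb Ee^{-vZ_k}=e^{-v^\beta}$.

Keep the step (5), but choose the indices by alarm times $T_1,\dots,T_d$. Initially these are uniform on $[2d,2d+1]$, independently of each other and of $X_0$. At step $k$, let $i=i_k$ be the index of the earliest alarm and $t_k$ its time. After the step, reset

$$
T_i\leftarrow t_k+p_i^{-1/\alpha}(s_k/Z_k)^\beta. \tag{14}
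$$

A coordinate that could move only a little is thus sampled again sooner. For $\alpha=2$, the delay is $|\xi|\sqrt{2s_k/p_i}$ with $\xi$ standard normal.

**Theorem 4.** Under Assumption 1, the iterates $x_k=X_k/t_k$ of this method are feasible and converge almost surely to the minimizer of $F$ on $P$. Moreover, $F(x_k)-\min_PF=O(\log k/k)$ almost surely.

Here the implied constant depends on the instance. The proof is in Appendix A.

## 5 Robustness and optimality

### 5.1 Stress test: Other increment distributions

Take uniform weights, the constraints $x_1+x_3\le1$ and $x_2+x_3/2\le1$, and the deterministic increments $\tau_k=1$.

Once index 1 has been drawn, the scaled slack $D$ of the first constraint after a step is an integer. Index 1 resets $D$ to zero, and index 2 raises it by one. Index 3 takes a step of length 2 and lowers $D$ by one if $D\ge1$. Otherwise it takes a step of length 1 and leaves $D=0$.

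The stationary law of $D$ is geometric, and $\rho=\mathbb P(D\ge1)$ solves $(1-\rho)^2=\rho$. Hence

$$
x_{k,3}\to\frac{1+\rho}3=\frac{5-\sqrt5}6\approx0.461,\qquad\text{whereas}\qquad x_3^*=1-\frac1{\sqrt3}\approx0.423.
$$

Every nonexponential law fails on some instance.

**Proposition 1.** Let the $\tau_k$ be i.i.d. and positive with mean one. If $x_k\to x^*$ almost surely on every instance with $d=3$ and $m=2$, then $\tau_1$ is exponential.

*Proof.* Fix $\theta>0$ and $q,\eta\in(0,1)$. Up to units, take

$$
p=\big((1-\eta)(1-q),\ (1-\eta)q,\ \eta\big),\qquad x_1+x_3\le1,\qquad x_2+(\theta/q)x_3\le1.
$$

Since $t_k/k\to1$ in $L^1$, the hypothesis gives $\mathbb EX_{k,3}/k\to x_3^*$. By (6), the Cesàro means of $\mathbb E\min\{c_{k,1},qc_{k,2}/\theta\}$ therefore tend to $x_3^*/\eta$. By (2), this quantity tends to $1/(1-q+\theta)$ as $\eta\to0$.

Let $C_1$ and $C_2$ be the sums of the increments since indices 1 and 2, respectively, were last drawn. Once both have been drawn, $c_{k,1}\le C_1$. Also $c_k=(C_1,C_2)$ unless index 3 was drawn more recently than one of them. The probability of this exception tends to zero with $\eta$, and the geometric sums $C_1$ are uniformly integrable. Thus, for the stationary pair $(C_1,C_2)$ with $\eta=0$,

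$$
\mathbb E\min\{C_1,qC_2/\theta\}=\frac1{1-q+\theta}.
$$

As $q\to0$, the pair $(C_1,qC_2)$ converges in law to $(\tau_1,E)$, where $E$ is an independent exponential of mean one. Uniform integrability now gives

$$
\frac{1-\mathbb Ee^{-\theta\tau_1}}\theta=\mathbb E\min\{\tau_1,E/\theta\}=\frac1{1+\theta}.
$$

So $\mathbb Ee^{-\theta\tau_1}=1/(1+\theta)$ for every $\theta>0$. □

### 5.2 Optimality with feasibility tests

Suppose now that the rows are hidden, and an algorithm can only ask whether a point belongs to $P$.

**Theorem 5 (Oracle complexity).** Consider instances satisfying Assumption 1.

1. For $0<\varepsilon\le1/2$, a lattice version of (5) returns a feasible $x$ with $\mathbb Ef(x)-f^*\le\varepsilon$. Its expected number of tests is $O\big((d/\varepsilon)\log^2(d/\varepsilon)\big)$.
2. Let $d$ be even, let $p$ be uniform, and let $\frac{\log(4d)}{18d}\le\varepsilon\le\frac1{288}$. Put $m=\lfloor1/(288\varepsilon)\rfloor$. Suppose a randomized algorithm makes at most $Q$ tests and, on every instance with $m$ rows, returns a feasible $\varepsilon$-optimal point with probability at least $1/2$. Then
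$$
Q+1\ge\frac{dm}{192\log(m+1)}.
$$

For smaller $\varepsilon$, part 2 at its endpoint gives $\Omega(d^2/\log^2d)$, which [10] matches up to logarithms. Part 1 is proved in Appendix B. Part 2 uses the rectangle property and information bounds from communication complexity [1]; we claim no originality for that technique.

*Proof of part 2.* **Step 1: The instances.** Let $r=d/2$, and let $\sigma_1,\dots,\sigma_m$ be independent and uniform on $\{\pm1\}^r$. Put

$$
a_j=\frac1d\big(\mathbf 1+\sigma_j/3,\ \mathbf 1-\sigma_j/3\big),\qquad S=\sum_j\sigma_j.
$$

Multiplying the rows by $3d/4$, which is a change of units, gives Assumption 1. In the present units, $\mathbf 1$ is feasible and $f(\mathbf 1)=0$.

Each $\sigma_j^TS-r$ is a sum of $(m-1)r$ independent signs. Since $m\le r/(8\log(8r))$, Hoeffding's inequality shows that

$$
|\sigma_j^TS-r|\le r/2\quad\text{for all }j \tag{15}
$$

with probability at least $1-2me^{-r/(8m)}\ge3/4$.

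On this event, $\|S\|^2\le3mr/2$. Let $\zeta=S/(12m)$ and $z=(\mathbf 1-\zeta,\mathbf 1+\zeta)$. Then

$$
a_j^Tz=1-\frac{\sigma_j^T\zeta}{3r}\le1-\frac1{72m},\qquad f(z)=-\frac1d\sum_{i\le r}\log(1-\zeta_i^2)\le\frac{4\|\zeta\|^2}{3d}\le\frac1{144m}.
$$

Hence $f^*\le f(z)+\log N(z)\le-1/(144m)$.

Use one more test on the output $x$, and replace it by $\mathbf 1$ unless it is feasible with $f(x)\le0$. With probability at least $3/8$, (15) holds and the algorithm succeeds, so that $f(x)\le-1/(288m)$. Therefore

$$
\mathbb Ef(x)\le-\frac1{768m}. \tag{16}
$$

**Step 2: The information in the answers.** Fix the algorithm's internal randomness. Let the transcript $\mathcal T$ record, for each test, the first violated row or the fact that there is none. Its entropy satisfies $H(\mathcal T)\le(Q+1)\log(m+1)$.

Each answer is a conjunction of conditions on single rows. The rows are therefore independent given $\mathcal T$. With $\bar\sigma_j=\mathbb E[\sigma_j\mid\mathcal T]$, it follows that $\mathbb E\,\bar\sigma_j^T\bar\sigma_l=\mathbb E\,\sigma_j^T\sigma_l=0$ for $j\ne l$.

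Let $\bar S=\sum_j\bar\sigma_j$, and let $I$ denote mutual information. Pinsker's inequality and the independence of the signs give

$$
\mathbb E\|\bar S\|^2=\sum_{j,i}\mathbb E\,\bar\sigma_{ji}^2\le2\sum_{j,i}I(\sigma_{ji};\mathcal T)\le2H(\mathcal T).
$$

**Step 3: Conclusion.** The output is feasible and is determined by $\mathcal T$. Averaging the constraints and conditioning on $\mathcal T$ gives

$$
\frac1d\Big(\mathbf 1+\frac{\bar S}{3m},\ \mathbf 1-\frac{\bar S}{3m}\Big)^Tx\le1.
$$

By the arithmetic–geometric mean inequality and $|\bar S_i|\le m$,

$$
f(x)\ge\frac1d\sum_{i\le r}\log\Big(1-\frac{\bar S_i^2}{9m^2}\Big)\ge-\frac{\|\bar S\|^2}{8dm^2}.
$$

Thus $\mathbb Ef(x)\ge-(Q+1)\log(m+1)/(4dm^2)$. Average over the internal randomness and compare with (16). □

## 6 Conclusion

For the logarithmic barrier under packing constraints, the amplification factor needs no tuning: it can be taken as large as feasibility permits. With exponential increments, and with no other increment law, the resulting method is exact on every instance. Its rate is independent of the constraint data, and its use of feasibility tests is optimal up to logarithms for $\varepsilon\gtrsim1/d$.

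**Future work**

- **General problems.** Linear objectives and coefficients of both signs are not covered. Lemma 1 relies on $N$ being nondecreasing along each step.
- **Sharp rates.** We do not know whether the logarithms in Theorem 3 are necessary.
- **Numerical behavior.** No experiments are reported here, and a comparison with [2] remains to be made.

## A Detailed derivation for inverse-power barriers (Theorem 4)

In this appendix, $x^*$ is the minimizer of $F$ on $P$. For $y>0$, put

$$
v=-\nabla F(y),\qquad\phi_i=v_iy_i=p_i^{1/\alpha}v_i^\beta,\qquad\psi_y(X,T)=\exp(v^TX-\phi^TT).
$$

**Step 1: The delay.** Let $G_i(s,\cdot)$ be the density of the delay in (14). If $s$ is exponential with rate $v_i$, the delay exceeds $r$ with probability

$$
\mathbb E\exp\big(-v_iZ_1(p_i^{1/\alpha}r)^{1/\beta}\big)=e^{-\phi_ir}.
$$

Consequently, for almost every $r>0$,

$$
\int_0^\infty e^{-v_is}G_i(s,r)\,ds=y_ie^{-\phi_ir}. \tag{17}
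$$

**Step 2: Domination.** The state $(X,T)$ after step $k$ lies in the region where $T_i>N(X)$ for all $i$. Let $q_k$ be its density, extended by zero.

Suppose alarm $i$ rings and the step is $s$. The old alarm time is $N$ of the new position, so replacing this time by the variable $s$ contributes the factor $w_i$, as in Lemma 1. On the region above, this gives

$$
q_k(X,T)=\sum_iw_i(X)\int_0^\infty q_{k-1}(X-se_i,T^{(i)})\,G_i\big(s,T_i-N(X)\big)\,ds,
$$

where $T^{(i)}$ is $T$ with its $i$th entry replaced by $N(X)$.

By (17), substituting $\psi_y$ for $q_{k-1}$ on the right gives $w(X)^Ty\,\psi_y(X,T)\le N(y)\psi_y(X,T)$. Initially, $q_0\le e^{(2d+1)\sum_i\phi_i}\psi_y$. By induction, and after integrating out $T$, the density of $X_k$ is at most

$$
C_y\,N(y)^k\exp\big(N(X)\,\nabla F(y)^T(y-x)\big),\qquad x=X/N(X), \tag{18}
$$

where $C_y=e^{(2d+1)\sum_i\phi_i}/\prod_i\phi_i$. As in Lemma 3, this holds for all $y>0$ outside one null set. On the box $x^*/2\le y\le2\cdot\mathbf 1$, the constant $C_y$ is bounded by some $C$.

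**Step 3: Two choices of $y$.** With $y=x^*/2$, the bound (18) is at most $C2^{-k}e^{C'N(X)}$ for a constant $C'$. Hence $\mathbb P(t_k\le bk)$ is summable for some $b>0$.

With $y=(x+x^*)/2$, we have $y-x=x^*-y$. By convexity, (18) is then at most $Ce^{-N(X)\Gamma(x)}$, where

$$
\Gamma(x):=F\big((x+x^*)/2\big)-F(x^*).
$$

Therefore

$$
\mathbb P\big(t_k\ge bk,\ t_k\Gamma(x_k)\ge(d+2)\log t_k\big)\le C\int_{\{X>0:\,N(X)\ge bk\}}N(X)^{-d-2}\,dX=O(k^{-2}).
$$

By the Borel–Cantelli lemma, $\Gamma(x_k)=O(\log k/k)$ almost surely.

The function $F$ is strongly convex on $(0,2]^d$. So, for some $b'>0$,

$$
\Gamma(x)\ge\tfrac12\nabla F(x^*)^T(x-x^*)+b'\|x-x^*\|^2.
$$

Both terms are nonnegative on $P$, so both are $O(\log k/k)$ at $x_k$. Taylor expansion of $F$ at $x^*$ completes the proof. □

## B Detailed derivation of the oracle upper bound (Theorem 5, part 1)

**Step 1: The lattice method.** Fix an integer $K\ge2d$, and put $n_i=\lceil Kp_i\rceil$, $k=\sum_in_i\le K+d$ and $h=1/k$. Shuffle a list containing each index $i$ exactly $n_i$ times. Generate an independent Poisson process of rate one on $(0,\infty)$, and start from $X=0$. For each index $i$ in the list:

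1. Advance to the first Poisson point $t$ with $X/t\in P$.
2. Find by bisection the least positive multiple $s$ of $h$ with $(X+se_i)/t\notin P$.
3. Replace $X$ by $X'=X+se_i$.

At the end, find by bisection a number $t'$ with $N(X)\le t'\le(1+h)N(X)$, and return $x=X/t'$.

Each step ends with $t<N(X')\le t+h$, and no Poisson point beyond $t$ has yet been inspected. Given the past, the next level therefore exceeds $N(X')$ by an exponential of mean one. On average, at most $h$ points are skipped per step, and every level has mean at most $k+1$.

We have $s\le2t+h$, and $\|X\|_\infty/2\le N(X)\le d\|X\|_\infty$. So the expected number of tests is $O(k\log k)$.

**Step 2: Domination.** By (7), $\delta:=N(X')-N(X'-he_i)\le hw_i(X')\le h$. The probability of moving from $X$ to $X'$ is thus

$$
e^{N(X)-N(X')}(e^\delta-1)\le e^h\,h\,w_i(X')\,e^{N(X)-N(X')}.
$$

A lower Riemann sum in (9) gives

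$$
p_i\,h\sum_{s=h,2h,\dots,X_i}H_{n'-e_i}(X-se_i)\le y_iH_{n'}(X)\qquad(n_i'\ge1).
$$

Take the indices i.i.d. for the moment, and let $y\in P$ be positive. The induction of Lemma 2 now gives, for all lattice points $X$ and all counts $n'$,

$$
\mathbb P(n(l)=n',\ X_l=X)\le e^{lh-N(X)}H_{n'}(X).
$$

Condition on $n(k)=n$, which yields the shuffled list. Write $\hat f=\frac1k\sum_in_if_i$. As in Lemma 3,

$$
\mathbb E\exp\Big(k\big(\hat f(X_k/N(X_k))-\hat f(y)\big)\Big)\le e\sum_{X\in(h\mathbb N_0)^d}e^{-N(X)}\frac{N(X)^k}{k!}.
$$

On the cell $X+[0,h)^d$, the function $N$ lies between $N(X)$ and $N(X)+d$. By (8), the right side is at most $e^{1+d}k^de^{L_k-2d}\le e^{2L_k}$. Jensen's inequality and the final rescaling give

$$
k\,\mathbb E\big[\hat f(x)-\hat f(y)\big]\le2L_k+1. \tag{19}
$$

**Step 3: Rounding the weights.** Choose $y=(1-d/K)x^*+\mathbf 1/K$, which lies in $P$ because $\mathbf 1/d\in P$. Then $f(y)\le f^*+2d/K$. Since $0\le n_i-Kp_i<1$, $x_i\le2$ and $y_i\ge1/K$,

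$$
Kf(x)\le k\hat f(x)+d\log2,\qquad k\hat f(y)\le Kf(y)+d\log K.
$$

Together with (19), this gives $\mathbb Ef(x)-f^*=O(d\log K/K)$. Taking $K$ to be a sufficiently large multiple of $(d/\varepsilon)\log(d/\varepsilon)$ proves the claim. □
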